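\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\DX{{\bf D_X}}
\def\DZ{{\bf D_Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[An elementary proof of the STIV confidence sets]{Confidence sets in high-dimensional instrumental variables regression: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Gautier and Tsybakov on confidence sets for the {\em STIV} estimator. After a rescaling of the estimation error, its three bounds follow from one chain of triangle inequalities. The coverage probability is obtained without quoting any theorem on self-normalized sums. In particular, a Lindeberg replacement takes the place of the moderate deviation theorem of Jing, Shao and Wang. The bounds, their constants and their uniformity in the tuning parameters are unchanged. In two of the five distributional scenarios the printed critical value makes the theorem false. We give counterexamples and prove the theorem with corrected values.
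\end{abstract}
\maketitle

\section{Introduction}
Let $(y_i,x_i,z_i)\in\R\times\R^K\times\R^L$, $i=1,\dots,n$, be independent observations satisfying
\begin{equation}\label{model}
y_i=x_i^T\beta+u_i,\qquad \E[z_iu_i]=0.
\end{equation}
The regressors $x_i$ may be endogenous, $K$ and $L$ may exceed $n$, and \eqref{model} need not identify $\beta$. Gautier and Tsybakov (2018), henceforth GT, estimate $\beta$ by a conic program, the {\em STIV} estimator (this version is also called {\em C-STIV}). Their main result, Theorem 6.5, bounds the estimation error in terms of an estimated noise level and certain sensitivities of the design. Their confidence sets, rates and selection results are derived from it.

The proof in GT has a deterministic part and a stochastic part. The first extends the cone argument of Cand\`es and Tao (2007) and Bickel, Ritov and Tsybakov (2009), using subgradients and the Dubovitsky--Milutin theorem. The second quotes four results, due to Efron (1969), Pinelis (1994), Jing, Shao and Wang (2003), and Bertail, Gautherat and Harari-Kermadec (2008). Most of the work is in the third of these. Its shorter proof by Shao and Zhou (2016) still uses conjugate distributions, the Berry--Esseen theorem, and a randomized concentration inequality obtained by Stein's method.

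Related estimators are studied by Gautier, Rose and Tsybakov (2018), Belloni, Hansen and Newey (2019), and Belloni, Chernozhukov, Kaul et al.\ (2017). The last paper, in the proof of its Lemma 2, compares noise levels by the triangle inequality, as we do. It still relies on the self-normalized moderate deviation theorem.

This article simplifies both parts. In the deterministic part, we divide the error by the {\em sum} of the true and estimated noise levels. The three bounds then come from a two-sided estimate of one scalar. In the stochastic part, we use a test function whose derivatives are bounded by multiples of the function itself. Each step of Lindeberg's method then costs a factor close to one, and this gives the required relative error with no change of measure and no Berry--Esseen bound. The other tail bounds take a few lines each.

Our statement differs from the printed one in the critical values of Scenarios 2 and 5. The first difference appears to correct a misprint. The second is substantive. Section \ref{sr} shows that neither printed value is valid in general. Proofs are collected in the Appendix.

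\section{Basic Definitions and Notation}
Write ${\bf Y},{\bf U}\in\R^n$ for the vectors of outcomes and errors. The matrices ${\bf X}$ and ${\bf Z}$ have rows $x_i^T$, $z_i^T$ and columns $X_k$, $Z_l$. One instrument is constant, say $Z_1=(1,\dots,1)^T$. For $a\in\R^n$ let $\E_n[a]=n^{-1}\sum_ia_i$ and $\|a\|=\E_n[a^2]^{1/2}$, where vectors are multiplied coordinatewise. The $\ell_p$ norm is $|\cdot|_p$, the support of $\beta$ is $J(\beta)$, and $h_J$ is the vector $h$ with its coordinates outside $J$ set to zero. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Let $I\subseteq\{1,\dots,L\}$ contain $1$. The normalizations of GT, assumed to be well defined, are $\DX={\rm diag}(\|X_k\|^{-1})$ and $\DZ={\rm diag}(\omega_l)$, where
$$
\omega_l^{-1}=\max_k\frac{\|Z_lX_k\|}{\|X_k\|}\quad(l\in I),\qquad
\omega_l^{-1}=\max_i|z_{li}|\quad(l\notin I).
$$
Noise levels are measured by the norm
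$$N(a)=\max_{l\in I}\omega_l\|Z_la\|.$$
In the notation of GT, $N({\bf Y}-{\bf X}\beta)=\max_{l\in I}\omega_l\widehat Q_l(\beta)^{1/2}$. We have $\omega_1=1$, and each column of ${\bf X}\DX$ has $N$-norm at most one. Hence
\begin{equation}\label{norms}
\omega_l\|Z_la\|\le\|a\|\le N(a)\quad(l\notin I),\qquad N({\bf X}\DX h)\le|h|_1 .
\end{equation}

\section{The {\em STIV} Estimator and Its Sensitivities}
Let $r>0$ and $0<c<1$. Dependence on $c$ and $I$ is left out of the notation.

\begin{definition}
A {\em STIV} estimator is any minimizer $(\widehat\beta,\widehat\sigma)$ of $|\DX^{-1}b|_1+c\sigma$ over the pairs $(b,\sigma)\in\R^K\times(0,\infty)$ such that
\begin{equation}\label{constr}
\left|\tfrac1n\DZ{\bf Z}^T({\bf Y}-{\bf X}b)\right|_\infty\le r\sigma,\qquad N({\bf Y}-{\bf X}b)\le\sigma .
\end{equation}
\end{definition}

Put $\Psi=n^{-1}\DZ{\bf Z}^T{\bf X}\DX$. For $J,J_0\subseteq\{1,\dots,K\}$ and $1\le p\le\infty$, the cone and the sensitivities are
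$$
C_J=\Big\{h:\ |h_{J^c}|_1\le\frac{1+c}{1-c}|h_J|_1\Big\},\qquad
\kappa_{p,J_0,J}=\inf_{h\in C_J,\ |h_{J_0}|_p=1}|\Psi h|_\infty .
$$
We abbreviate $\kappa_{1,J}=\kappa_{1,\{1,\dots,K\},J}$ and $\kappa^*_{k,J}=\kappa_{1,\{k\},J}$. We set $\inf\varnothing=\infty$ and $1/\infty=0$, and read an upper bound with a vanishing denominator as $+\infty$. By homogeneity,
\begin{equation}\label{sens}
h\in C_J\ \text{ and }\ |\Psi h|_\infty\le r\quad\Longrightarrow\quad|h_{J_0}|_p\le r/\kappa_{p,J_0,J}.
\end{equation}

\section{Confidence Sets}
\subsection{Distributional Assumptions and Critical Values}
Fix $\alpha\in(0,1)$. With $0/0=0$, define
$$
W_I=\max\left(\max_{l\in I}\frac{|\E_n[Z_l{\bf U}]|}{\|Z_l{\bf U}\|},\
\max_{l\notin I}\frac{\omega_l|\E_n[Z_l{\bf U}]|}{\|{\bf U}\|}\right).
$$
The scenarios are numbered as in GT. We omit those of their hypotheses that the proof does not use.

\smallskip
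\noindent{\bf Scenario 1.} The $u_i$ are i.i.d., independent of ${\bf Z}$, and their law is known up to scale. For fixed $I$, the law of $W_I$ given ${\bf Z}$ is then known, and $r$ is its $(1-\alpha)$-quantile.

\smallskip
\noindent{\bf Scenario 2.} Each $z_{li}u_i$ is symmetric, and $r=\sqrt{2\log(2L/\alpha)/n}$.

\smallskip
\noindent{\bf Scenario 3.} Each $z_{li}u_i$ is symmetric, and $r=-n^{-1/2}\Phi^{-1}\big(9\alpha/(4e^3L)\big)$.

\smallskip
\noindent{\bf Scenario 4.} Here $r=-n^{-1/2}\Phi^{-1}(\alpha/(2L))$. For some $0<\delta\le1$,\footnote{Assumption 6.3 of GT is formulated through their Theorem 11.6, which has this range of $\delta$.} the $z_{li}u_i$ have finite non-zero absolute moments of order $2+\delta$, and $\sqrt n\,r/d_{n,\delta}\to0$, where
$$
d_{n,\delta}=\min_l\frac{\big(\sum_i\E[z_{li}^2u_i^2]\big)^{1/2}}{\big(\sum_i\E|z_{li}u_i|^{2+\delta}\big)^{1/(2+\delta)}}.
$$

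\noindent{\bf Scenario 5.} For each $l$ the $z_{li}u_i$ are i.i.d.\ and $0<\E[(z_{li}u_i)^4]\le c_4\E[(z_{li}u_i)^2]^2<\infty$. Moreover $\ell=\log(4L/\alpha)$ satisfies $\ell<n/c_4$, which follows from condition (6.4) of GT. We take
\begin{equation}\label{r5}
r=\frac{\sqrt{2\ell}}{\sqrt n-\sqrt{c_4\ell}}.
\end{equation}

\subsection{The Main Theorem}
\begin{theorem}\label{main}
Let $\beta$ satisfy \eqref{model} and put $J=J(\beta)$. Under Scenario 2, 3 or 5, the following holds with probability at least $1-\alpha$. For all $c\in(0,1)$, all $I\ni1$ and every {\em STIV} estimator $(\widehat\beta,\widehat\sigma)$,
\begin{align}
\big|\big(\DX^{-1}(\widehat\beta-\beta)\big)_{J_0}\big|_p
&\le\frac{2\widehat\sigma r}{\kappa_{p,J_0,J}}\Big(1-\frac r{\kappa_{1,J}}\Big)_+^{-1}
\quad\text{for all }p\text{ and }J_0,\label{b1}\\
|\widehat\beta_k-\beta_k|
&\le\frac{2\widehat\sigma r}{\|X_k\|\,\kappa^*_{k,J}}\Big(1-\frac r{\kappa_{1,J}}\Big)_+^{-1}
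\quad\text{for all }k,\label{b2}\\
\widehat\sigma&\le N({\bf U})\Big(1+\frac r{c\kappa_{1,J,J}}\Big)\Big(1-\frac r{c\kappa_{1,J,J}}\Big)_+^{-1}.\label{b3}
\end{align}
Under Scenario 4 the same holds with probability at least $1-\alpha-o(1)$. Under Scenario 1 it holds for the given $I$ and all $c$, with probability at least $1-\alpha$.
\end{theorem}

No sparsity is assumed, so the theorem covers every element of the sets $\mathcal B_s$ of GT. The proof shows that \eqref{b1}--\eqref{b3} hold for every sample and every $r$ such that $W_I\le r$. Any larger critical value is therefore valid. A data-dependent value $\widehat r$, as in the two-stage variant of Scenario 5 in GT, lowers the guaranteed coverage by at most $\xP(\widehat r<r)$.

\section{Further Results on the Critical Values}\label{sr}
In Scenario 2, formula (6.1) of GT has $L/(2\alpha)$ where we have $2L/\alpha$. In Scenario 5, with $\bar\ell=\log((2e+1)L/\alpha)$, their formulas (6.5) and (6.6) are
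\begin{equation}\label{printed}
r=\sqrt{\frac{2\bar\ell}{n-c_4\bar\ell}}\qquad\text{and, if }n\ge2c_4\bar\ell,\qquad r=2\sqrt{\bar\ell/n}.
\end{equation}

\begin{proposition}\label{false}
For each of these three printed values, there are a model and a level $\alpha$ satisfying the assumptions of GT for which \eqref{b2} fails with probability greater than $\alpha$.
\end{proposition}

The values \eqref{printed} are valid in large samples. If $n\ge12c_4\bar\ell$, the second exceeds \eqref{r5}, because $\sqrt2/(1-12^{-1/2})<2$. If $n\ge18c_4\bar\ell^{\,3}$, then $\bar\ell-\ell>0.475$ gives
$$\ell^{-1/2}-\bar\ell^{\,-1/2}\ge\frac{\bar\ell-\ell}{2\bar\ell^{\,3/2}}\ge\sqrt{c_4/n},$$
which says that \eqref{r5} is at most $\sqrt{2\bar\ell/n}$. In this range Theorem \ref{main} holds with the first value in \eqref{printed}, even when an estimate of the kurtosis is plugged into it.

\section{Appendix}
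\subsection{Tail Bounds for Self-normalized Sums}
Let $\xi_1,\dots,\xi_n$ be independent and centered, and put $S=\sum_i\xi_i$ and $V=(\sum_i\xi_i^2)^{1/2}$. The following lemmas are proved in Section \ref{slem}.

\begin{lemma}\label{lsym}
If the $\xi_i$ are symmetric, then for all $t>0$,
$$\xP(|S|>tV)\le\min\Big(2e^{-t^2/2},\ \tfrac{4e^3}9\Phi(-t)\Big).$$
\end{lemma}

\begin{lemma}\label{llin}
Fix $t_0>0$ and $2<q\le3$. If $\sum_i\E\xi_i^2=1$ and $\sum_i\E|\xi_i|^q\le d^{-q}$, then
$$\xP(|S|>tV)\le(1+o(1))\,2\Phi(-t)\qquad\text{as }t/d\to0,$$
uniformly in $t\ge t_0$, in $n$ and in the laws of the $\xi_i$.
\end{lemma}

\begin{lemma}\label{lkurt}
If $\sum_i\E\xi_i^2=1$, $\sum_i\E\xi_i^4\le1/\mu$ and $0<\ell<\mu$, then
$$\xP\Big(|S|>\frac{\sqrt{2\ell}}{1-\sqrt{\ell/\mu}}\,V\Big)\le4e^{-\ell}.$$
\end{lemma}

Lemma \ref{lsym} is due to Efron (1969) and Pinelis (1994). We prove it by the induction of Bobkov, G\"otze and Houdr\'e (2001), started from Chebyshev's inequality as in Bentkus (2007).

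Lemma \ref{llin} is the part of the theorem of Jing, Shao and Wang (2003) that Scenario 4 needs; their theorem also gives a lower bound and a rate. The observation that one summand raises $S^2/V^2$ by at most one is used in their paper. Replacement arguments for relative errors go back at least to Bentkus (1986). For recent related work on self-normalized sums, see arXiv:2612.20356 and Jing, Liu, Wang and Zhou (2026), who also regularize the denominator.

The proof of Lemma \ref{lkurt} uses an inequality of Delyon (2009) and the Gaussian mixture argument of de la Pe\~na, Klass and Lai (2004). Both are reproduced in full.

\subsection{Proof of Theorem \ref{main}}
Suppose that $W_I\le r$ and put $\sigma=N({\bf U})$. By \eqref{norms}, $(\beta,\sigma)$ satisfies \eqref{constr}. Define
$$
h=\frac{\DX^{-1}(\widehat\beta-\beta)}{\sigma+\widehat\sigma},\qquad
\rho=\frac{\sigma-\widehat\sigma}{\sigma+\widehat\sigma}.
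$$
The residuals at $\beta$ and $\widehat\beta$ differ by $(\sigma+\widehat\sigma){\bf X}\DX h$. The triangle inequality applied to each constraint in \eqref{constr} gives $|\Psi h|_\infty\le r$ and $\rho\le N({\bf X}\DX h)\le|h|_1$. Comparing the minimizer with $(\beta,\sigma')$ for $\sigma'\downarrow\sigma$ gives $|\DX^{-1}\widehat\beta|_1-|\DX^{-1}\beta|_1\le c(\sigma-\widehat\sigma)$. Since $\beta$ vanishes outside $J$, we obtain
\begin{equation}\label{chain}
|h_{J^c}|_1-|h_J|_1\ \le\ c\rho\ \le\ c|h|_1 .
\end{equation}
The inequality between the outer terms says that $h\in C_J$. Thus \eqref{sens} applies, and together with \eqref{chain} it yields
$$
|h_{J_0}|_p\le\frac r{\kappa_{p,J_0,J}},\qquad
-\frac r{c\kappa_{1,J,J}}\le\rho\le\frac r{\kappa_{1,J}}.
$$
Inserting these bounds into the identities
$$
\DX^{-1}(\widehat\beta-\beta)=\frac{2\widehat\sigma h}{1-\rho},\qquad
(1+\rho)\widehat\sigma=(1-\rho)\sigma
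$$
gives \eqref{b1} and \eqref{b3}. The case $J_0=\{k\}$ of \eqref{b1} is \eqref{b2}.

In Scenario 1, $\xP(W_I>r)\le\alpha$ by the choice of $r$. In the other scenarios we use $W_I\le W_{\{1,\dots,L\}}$, which holds for all $I$ by \eqref{norms}. The event $\{W_{\{1,\dots,L\}}>r\}$ is the union over $l$ of the events $\{|S|>tV\}$, with $t=\sqrt n\,r$ and $\xi_i$ proportional to $z_{li}u_i$. Each of these has probability at most $\alpha/L$ in Scenarios 2 and 3 by Lemma \ref{lsym}, and in Scenario 5 by Lemma \ref{lkurt} with $\mu=n/c_4$. In Scenario 4, Lemma \ref{llin} with $q=2+\delta$, $d=d_{n,\delta}$ and $t_0=-\Phi^{-1}(\alpha/2)$ gives $(1+o(1))\alpha/L$, uniformly in $l$. Summing over $l$ completes the proof.\hfill$\square$

\subsection{Proofs of the Lemmas}\label{slem}
\noindent{\bf Proof of Lemma \ref{lsym}.}
Given the $|\xi_i|$, and on $\{V>0\}$, the ratio $S/V$ has the law of $T=\sum_ia_i\varepsilon_i$, where the $\varepsilon_i$ are independent random signs, $a_i\ge0$ and $\sum_ia_i^2=1$. The first bound follows from $\E e^{tT}=\prod_i\cosh(ta_i)\le e^{t^2/2}$.

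For the second, we show that $\xP(T\ge t)\le A\Phi(-t)$ for all $t>0$, where $A=2e^3/9$. By symmetry and Chebyshev's inequality, $\xP(T\ge t)\le\frac12\min(1,t^{-2})$. This settles the case $t\le\sqrt3$, because the log-concave function $t^2\Phi(-t)$ exceeds $0.12>1/(2A)$ at both ends of $[1,\sqrt3]$.

For $t>\sqrt3$ we use induction on $n$. If $a_n=1$, the probability is zero. Otherwise write $a_n=\tanh y$ and condition on $\varepsilon_n$ to get $\xP(T\ge t)\le Af(y)/2$, where
$$f(y)=\Phi(-t\cosh y-\sinh y)+\Phi(-t\cosh y+\sinh y).$$
For $y>0$ put $z=t\sinh y\cosh y$. Differentiation shows that $-f'(y)$ has the sign of $z\coth z-\cosh^2y$. Since $\sinh z\le ze^{z^2/6}$ and $t^2\ge3$,
$$
(z\coth z)^2=z^2+\frac{z^2}{\sinh^2z}\ge1+\frac{2z^2}3\ge1+2\sinh^2y\cosh^2y=\cosh^4y+\sinh^4y .
$$
Hence $f(y)\le f(0)=2\Phi(-t)$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Lemma \ref{llin}.}
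Fix $\eta\in(0,1]$ and assume $t\le d$. Constants $C$ depend only on $\eta$ and $t_0$. Fix a smooth nondecreasing $g$ with $g(y)=e^y$ for $y\le-1$ and $g(y)=1$ for $y\ge0$. Then $g(y)\le e^{1+y}$, and $|g^{(j)}|\le Cg$ for $j\le3$. For $s\in\R$ and $v\ge0$ set
$$
w(v)=v+(\tfrac12-v)_+^4,\qquad F(s,v)=g\Big(\frac{s^2/w(v)-t^2}\eta\Big).
$$
Note that $w\ge1/16$, $w'\ge1/2$, and $w',w'',w'''$ are bounded and continuous. Since $w(v)=v$ for $v\ge1/2$,
\begin{equation}\label{split}
\xP(|S|>tV)\le\E F(S,V^2)+\xP(V^2<1/2).
\end{equation}
From $e^{-y}\le1-y+y^{q/2}$ for $y\ge0$ we get $\E e^{-d^2V^2}\le e^{1-d^2}$. So the last term in \eqref{split} is at most $e^{1-d^2/2}$. This is $o(\Phi(-t))$, because $\Phi(-t)\ge\varphi(t+1)$.

The function $F$ has two properties:
\begin{equation}\label{F}
F(s+x,v+x^2)\le CF(s,v),\qquad
|\partial_s^j\partial_v^kF|\le Ct^{j+2k}F\quad(j+k\le3).
\end{equation}
The first holds because $\log g$ is nondecreasing and Lipschitz and, by the Cauchy--Schwarz inequality,
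$$\frac{(s+x)^2}{w(v+x^2)}\le\frac{(s+x)^2}{w(v)+x^2/2}\le\frac{s^2}{w(v)}+2 .$$
The second follows from the chain rule. Indeed, $F$ is constant where $s^2/w>t^2$, and elsewhere $|\partial_s^j\partial_v^k(s^2/w)|\le Ct^{2-j}\le Ct^{j+2k}$ for $1\le j+k\le3$.

We now replace the pair $(\xi_i,\xi_i^2)$ by $(\sigma_iG_i,\sigma_i^2)$, where $\sigma_i^2=\E\xi_i^2$ and the $G_i$ are standard normal, independent of each other and of the $\xi_i$. Put $\epsilon_i=\E|t\xi_i|^q$. Then $\sum_i\epsilon_i\le(t/d)^q\le1$, so $t\sigma_i\le1$ and $(t\sigma_i)^3\le\epsilon_i$. Fix $(s,v)$ and let
$$P(x,y)=F+xF_s+yF_v+\tfrac12x^2F_{ss},$$
with coefficients evaluated at $(s,v)$. This polynomial has the same expectation at both pairs. By \eqref{F}, for $y\ge0$ the ratio $F(s+x,v+y)/F(s,v)$ lies between $e^{-C(t|x|+t^2y)}$ and $e^{C(t|x|+t^2y)}$, and Taylor's formula gives
$$
|F(s+x,v+y)-P(x,y)|\le CF(s,v)\,t^3\max(|x|,\sqrt y)^3\,e^{C(t|x|+t^2y)} .
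$$
At $(\sigma_iG_i,\sigma_i^2)$ this remainder has mean at most $C\epsilon_iF(s,v)$. At $(\xi_i,\xi_i^2)$ it is at most $C|t\xi_i|^3F(s,v)$ when $|t\xi_i|\le1$. When $|t\xi_i|>1$, we bound $F(s+\xi_i,v+\xi_i^2)$ and $P$ separately by \eqref{F} and get $C|t\xi_i|^2F(s,v)$. So its mean is again at most $C\epsilon_iF(s,v)$. The lower bound on the ratio also gives $F(s,v)\le C\,\E F(s+\sigma_iG_i,v+\sigma_i^2)$. Therefore
$$
\E F(s+\xi_i,v+\xi_i^2)\le(1+C\epsilon_i)\,\E F(s+\sigma_iG_i,v+\sigma_i^2).
$$
Applying this for $i=1,\dots,n$, conditionally on the other summands, yields
$$\E F(S,V^2)\le e^{C(t/d)^q}\,\E F(G_1,1).$$

Finally, for $0\le x\le t$ we have $F(x,1)\varphi(x)\le e\,\varphi(t)e^{-t(t-x)/(2\eta)}$. Together with the standard bound $\varphi(t)/t\le(1+t^{-2})\Phi(-t)$, this gives
$$
\E F(G_1,1)\le2\Phi(-t)+\frac{4e\eta\varphi(t)}t\le2\Phi(-t)\big(1+2e\eta(1+t_0^{-2})\big).
$$
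Let $t/d\to0$ and then $\eta\to0$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Lemma \ref{lkurt}.}
Put $\lambda=\sqrt{2\ell}$, $\theta=1-\sqrt{\ell/\mu}$ and $M=\max(V,1)$. If $|S|>\lambda V/\theta$, then $V\le\theta$ or $|S|>\lambda M$.

Take $b=\mu(1-\theta)/\theta$. By $e^{-y}\le1-y/(1+y)$ and the Cauchy--Schwarz inequality,
$$
-\log\E e^{-bV^2}\ge b\sum_i\E\frac{\xi_i^2}{1+b\xi_i^2}\ge\frac b{\sum_i\E[\xi_i^2(1+b\xi_i^2)]}\ge b\theta .
$$
Hence $\xP(V\le\theta)\le e^{b\theta^2-b\theta}=e^{-\ell}$.

Next, $e^{y-y^2/6}\le1+y+y^2/3$ for all real $y$. Indeed, the logarithm of the right side minus that of the left side vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. By independence,
\begin{equation}\label{del}
\E\exp\big(aS-a^2(V^2+2)/6\big)\le1\qquad\text{for all }a\in\R .
\end{equation}
On $\{|S|>\lambda M,\ V\le5\}$, for one of the two choices $a=\pm\lambda$, the exponent is at least
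$$\lambda^2\big(M-(M^2+2)/6\big)=\ell+\lambda^2(M-1)(5-M)/6\ge\ell.$$
So this event has probability at most $2e^{-\ell}$.

There remains $E=\{|S|>\lambda V,\ V>5\}$. Averaging \eqref{del} over a standard normal $a$ gives $\E[H^{-1/2}e^{S^2/(2H)}]\le1$, where $H=(V^2+5)/3$. On $E$ we have $H\le V^2/2$, so $\E[V^{-1}{\bf 1}_E]\le e^{-2\ell}$. Thus $\xP(E)^2\le\E[V]\,\E[V^{-1}{\bf 1}_E]\le e^{-2\ell}$. The three probability bounds add up to $4e^{-\ell}$.\hfill$\square$

\subsection{Proof of Proposition \ref{false}}
Take $K=L=1$, $x_i=z_i=1$, $\beta=2$, $|u_i|\le1$ and $r<c=1/2$. The sensitivities in \eqref{b2} equal one. Let $m$ and $s^2$ be the empirical mean and variance of the $u_i$, and suppose $s>0$. Eliminating $\sigma$ leaves the convex criterion
$$|b|+c\max\Big(|2+m-b|/r,\ \sqrt{s^2+(2+m-b)^2}\Big).$$
At the positive point $b=2+m-rs/\sqrt{1-r^2}$, its one-sided derivatives are $1-c/r<0$ and $1-cr>0$. Hence $\widehat\sigma=s/\sqrt{1-r^2}$ and $\widehat\beta-\beta=m-r\widehat\sigma$. It follows that \eqref{b2} fails if $m<-r_*s$ or $m>3r_*s$, where
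$$r_*=\frac{r(1+r)}{(1-r)\sqrt{1-r^2}}\sim r\qquad(r\to0).$$

For Scenario 2, let $n=3$ and let the $u_i$ be random signs. With probability $3/4$ we have $|m|=1/3$ and $0<s<1$. The printed value of $r$ tends to zero as $\alpha\uparrow1/2$. So for $\alpha$ close to $1/2$, \eqref{b2} fails with probability at least $3/4$.

For Scenario 5, let $u_i=B_i-\tau$ with $B_i$ i.i.d.\ Bernoulli$(\tau)$ and $\tau$ small. The kurtosis is $1/(\tau(1-\tau))-3$, so we may take $c_4=1/\tau$. With $\alpha=(2e+1)e^{-n\tau/2}$ we have $n=2c_4\bar\ell$, and both values in \eqref{printed} equal $\sqrt{2\tau}$. On the event $\sum_iB_i=n\tau/4$ we have $-m/s\ge\frac32\sqrt\tau$. When $n\tau/4$ is an integer, Stirling's formula shows that this event has probability $e^{-nD+O(\log n)}$, where
$$
D=\frac\tau4\log\frac14+\Big(1-\frac\tau4\Big)\log\frac{1-\tau/4}{1-\tau}=\frac{3-\log4}4\,\tau+O(\tau^2).
$$
Fix a rational $\tau$ so small that $r_*<\frac32\sqrt\tau$ and $D<\tau/2$. For large such $n$, \eqref{b2} fails with probability greater than $\alpha$.\hfill$\square$

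\end{document}
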